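# DIMENSION-FREE SUM-OF-SQUARES BOUNDS FOR QUADRATIC PROGRAMS AND THEIR SURROGATES

Claude

*Autonomous unpublished manuscript*

Take $k$ normalized quadratic constraints on a Euclidean ball. We show that a normalized quadratic inequality which stays valid when the constraints and the ball are relaxed by $\epsilon$ has, up to an error $\epsilon$, a sum-of-squares certificate of degree $O(k^2\epsilon^{-1/2}\log(1/\epsilon))$. The degree does not depend on the number of variables, and no convexity or constraint qualification is assumed. To the same tolerance, one semidefinite program therefore dominates every relaxation of a quadratic program by $k$ surrogate constraints. The dependence on $\epsilon$ is optimal up to the logarithm for fixed $k\ge3$. For fixed small $\epsilon$, the optimal degree is linear in $k$.

---

LET $f,g_1,\dots,g_m$ be real polynomials of degree at most two in $n$ variables, and let $f^*$ be the value of the program

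$$P:\quad \max f(x):\ g_i(x)\le b_i\ \ (i=1,\dots,m),\quad x\in X.$$

Unless stated otherwise, $X$ is the unit ball. We write $s_i=b_i-g_i$ for the slacks and put $s_0=1-|x|^2$.

GREENBERG AND PIERSKALLA<sup>[12]</sup> proposed to narrow the Lagrangian gap of a program by a hierarchy of relaxations

$$S_k:\quad \max f(x):\ \sum_{i=1}^m\lambda_i^js_i(x)\ge0\ \ (j=1,\dots,k),\quad x\in X,$$

where each $\lambda^j$ lies in the simplex $\Lambda_m=\{\lambda\ge0:\sum_i\lambda_i=1\}$. Their multipliers have disjoint supports. As in MÜLLER ET AL.,<sup>[19]</sup> we allow the supports to overlap, which can only improve the bound. Let $F_k$ be the infimum of the values of all problems $S_k$.

For fixed $k$, any one of these problems can be solved to a given tolerance in polynomial time (GRIGORIEV AND PASECHNIK,<sup>[14]</sup> BIENSTOCK<sup>[6]</sup>). The difficulty is to choose among them. Reference 12 points out how quickly the number of groupings grows, and the search for multipliers is no longer quasiconvex when $k\ge2$.<sup>[19]</sup> Reference 12 also considers nonlinear surrogates, which remove the gap but appear to lose tractability.

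A tractable kind of nonlinear multiplier comes from the theorem of PUTINAR.<sup>[24]</sup> Let $M_r=M_r(s_0,\dots,s_m)$ be the cone of polynomials

$$\sigma+\sum_i\sigma_is_i,$$

where $\sigma$ and the $\sigma_i$ are sums of squares of degrees at most $2r$ and $2r-2$, respectively. The bound of LASSERRE<sup>[17]</sup> (see also PARRILO<sup>[22]</sup>) is

$$H_r=\inf\{z:\ z-f\in M_r\}.$$

It is the value of a semidefinite program whose size is polynomial in $n$ and $m$ for fixed $r$. The first bound, $H_1$, is the Lagrangian bound. We ask how large $r$ must be for $H_r$ to do the work of $k$ surrogate constraints.

With the ball as the only constraint, $r=1$ suffices in every dimension. This is the S-lemma.<sup>[23]</sup> For general polynomial programs, BALDI AND MOURRAIN<sup>[2]</sup> and HEIJMANS-KURYATNIKOVA, VERA, AND ZULUAGA<sup>[15]</sup> give rates that involve Łojasiewicz exponents. FANG AND FAWZI<sup>[10]</sup> obtain an error $O(n^2/r^2)$ on the sphere, and SLOT<sup>[26]</sup> obtains $O(r^{-2})$ on the ball. BLOMENHOFER ET AL.<sup>[7]</sup> reach $O(r^{-4})$ for a fixed Archimedean system whose active gradients are linearly independent. The constants in these results may depend on the dimension or on the instance.

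We prove that the order

$$R(k,\epsilon)=c_0\,k\,\min\{k,1/\epsilon\}\,\epsilon^{-1/2}\log(1/\epsilon)\tag{1}$$

suffices for $k$ quadratic constraints in every dimension, where $c_0\ge1$ is an absolute constant. The functions must be scaled to lie below $1+|x|^2$. The comparison is with the program whose right-hand sides, including that of the ball, are raised by $\epsilon$ (Theorem 1). To our knowledge, no rate close to $r^{-2}$ was previously known to hold uniformly in $n$ for such programs.

For a quadratic form maximized over concentric ellipsoids, neither scaling nor perturbation is needed, and the result becomes

$$H_r\le F_k+3\epsilon F_1\qquad\text{for } r\ge R(k,\epsilon),$$

whatever $n$ and $m$ may be (Theorem 2). Theorems 3 and 4 show that neither the power $\epsilon^{-1/2}$ nor the linear growth in $k$ can be reduced.

The proof rounds a dual solution by repeated reweighting, a method developed by BARAK, KELNER, AND STEURER<sup>[3]</sup> and BARAK, KOTHARI, AND STEURER.<sup>[4]</sup> KARLIN, MATHIEU, AND NGUYEN<sup>[16]</sup> used a related decomposition to obtain a dimension-free bound for the knapsack problem. The new point is the choice of weights. When rounding is obstructed, some surrogate constraint is concave in all but $O(k)$ directions. Localizing those directions halves the volume of a convex body in $k+2$ dimensions, and this cannot happen often.

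## BASIC THEORY

WE BEGIN with the dual side of the bound $H_r$. For symmetric matrices, write $\langle A,B\rangle=\operatorname{tr}AB$. Put $B_r=M_r(s_0)$. Since $s_0^2$ is a square, $B_rB_t\subset B_{r+t}$.

A *state of order* $r\ge1$ is a linear functional $L$ on the polynomials of degree at most $2r$ that is nonnegative on $B_r$ and has $L(1)=1$. (The term pseudo-expectation is also common.) Its mean and covariance are

$$\mu=L(x),\qquad \Gamma=L\big((x-\mu)(x-\mu)^T\big).$$

We have $\Gamma\succeq0$ and $\operatorname{tr}\Gamma\le L(|x|^2)\le1$. If $q$ has degree at most two and quadratic part $x^TAx$, then

$$L(q)=q(\mu)+\langle A,\Gamma\rangle.\tag{2}$$

**LEMMA 1.** *(i) A linear functional on the polynomials of degree at most $2r$ that is nonnegative on $B_r$ and vanishes at $1$ is zero.*

*(ii) If $\deg p\le2r$ and $p\notin M_r(s_0,\dots,s_m)$, then some state of order $r$ is nonnegative on this cone and has $L(p)\le0$.*

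*Proof.* (i) For $1\le j\le r$ we have $|x|^{2j-2}s_0\in B_r$, so $L(|x|^{2j})\le L(1)=0$. Now $|x|^{2j}$ is a positive combination of the squares of all monomials of degree $j$. Hence $L$ vanishes on the square of every monomial of degree at most $r$, and the Cauchy–Schwarz inequality gives $L=0$.

(ii) Separate $p$ from the convex cone by a nonzero functional. By (i), the functional can be normalized. ∎

The next lemma tells when the values of a state are nearly attained at a point. Fix $\delta>0$ and quadratics $q_1,\dots,q_\kappa$, whose quadratic parts have symmetric matrices $A_1,\dots,A_\kappa$. Write $A_\lambda=\sum_i\lambda_iA_i$. Call a state *obstructed* if there is a $\lambda\in\Lambda_\kappa$ such that

$$\langle A_\lambda,\Gamma\rangle\ge\delta\quad\text{and}\quad A_\lambda\text{ has fewer than }2\kappa\text{ positive eigenvalues.}\tag{3}$$

**LEMMA 2.** *If $L$ is not obstructed, there is an $x\in\mathbb R^n$ with $q_i(x)\ge L(q_i)-\delta$ for all $i$.*

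We shall satisfy each surrogate constraint by a point that depends continuously on $\lambda$, and then use the fixed-point argument of market equilibrium (GALE<sup>[11]</sup>). Continuous families of Lagrangian solutions are used to prove hidden convexity by CHANDRASEKARAN ET AL.<sup>[9]</sup> For the role of inertia in quadratic systems see AGRACHEV AND LERARIO,<sup>[1]</sup> and for a different rounding criterion see BARVINOK AND RUDELSON.<sup>[5]</sup>

*Proof.* Let $\Lambda'$ be the compact set of $\lambda\in\Lambda_\kappa$ with $\langle A_\lambda,\Gamma\rangle\ge\delta$. If it is empty, take $x=\mu$ and use (2).

Otherwise let $V$ be the subspace orthogonal to the $\kappa$ gradients $\nabla q_i(\mu)$. Then

$$q_i(\mu+y)=q_i(\mu)+y^TA_iy\qquad(y\in V).\tag{4}$$

Restrict the form $A_\lambda$ to $V$, and let $C_\lambda:V\to V$ be its positive part, obtained by replacing the negative eigenvalues by zero. The map $\lambda\mapsto C_\lambda$ is continuous and semialgebraic. For $\lambda\in\Lambda'$, the matrix $A_\lambda$ has at least $2\kappa$ positive eigenvalues. Since $V$ has codimension at most $\kappa$, the rank of $C_\lambda$ is then at least $\kappa$.

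The semialgebraic set $\{(\lambda,v)\in\Lambda'\times V: C_\lambda v=0\}$ therefore has dimension at most

$$(\kappa-1)+(\dim V-\kappa)<\dim V.$$

Projection does not raise dimension,<sup>[8]</sup> so some $v\in V$ satisfies $C_\lambda v\ne0$ throughout $\Lambda'$.

Put $y(\lambda)=tC_\lambda v$. Then $y(\lambda)^TA_\lambda y(\lambda)=t^2v^TC_\lambda^3v$, which is nonnegative on $\Lambda_\kappa$ and positive on $\Lambda'$. By compactness we can fix $t$ so large that it exceeds $\langle A_\lambda,\Gamma\rangle$ on $\Lambda'$. The continuous functions

$$\phi_i(\lambda)=y(\lambda)^TA_iy(\lambda)-\langle A_i,\Gamma\rangle+\delta$$

then satisfy $\sum_i\lambda_i\phi_i(\lambda)\ge0$ on all of $\Lambda_\kappa$.

Let $\phi_i^-=\max(-\phi_i,0)$. By Brouwer's theorem, the map

$$\lambda\mapsto\frac{\lambda+\phi^-(\lambda)}{1+\sum_i\phi_i^-(\lambda)}$$

has a fixed point. There $\phi^-=c\lambda$ for some $c\ge0$. If $c>0$, then $\sum_i\lambda_i\phi_i=-c|\lambda|^2<0$, which is impossible. So every $\phi_i$ is nonnegative at the fixed point. By (2) and (4), $x=\mu+y(\lambda)$ has the required property. ∎

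## SOME PROPERTIES OF POLYNOMIAL WEIGHTS

AN OBSTRUCTED state will be split into simpler ones. Let $W_t$ be the cone of polynomials $\sigma+\sigma'(2-|x|^2)$, where $\sigma$ and $\sigma'$ are sums of squares of degrees at most $2t$ and $2t-2$. Then $W_t\subset B_t$ and $W_tW_{t'}\subset W_{t+t'}$. A *partition of order* $t$ is a finite family $w_a\in W_t$ with $\sum_aw_a=1$ identically.

Given a state $L$ of order $r>t$, put

$$p_a=L(w_a),\qquad L_a(q)=L(w_aq)/p_a.$$

Indices with $p_a=0$ contribute nothing, by Lemma 1(i), and are dropped. Each $L_a$ is a state of order $r-t$, and $L=\sum_ap_aL_a$ in degrees up to $2(r-t)$. If $L_a$ has mean $\mu_a$ and covariance $\Gamma_a$, then

$$\bar\Gamma:=\sum_ap_a\Gamma_a=\Gamma-\sum_ap_a(\mu_a-\mu)(\mu_a-\mu)^T\preceq\Gamma.\tag{5}$$

The weights need not be sums of squares, so they need not preserve the constraints of $P$. They do so up to a small error.

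**LEMMA 3.** *Let $s$ be a quadratic with $s\le1+|x|^2$ on $\mathbb R^n$. If $w\in W_t$ and $j\ge1$, then $w\,(s+2^{1-j})\in M_{t+2j}(s_0,s)$.*

*Proof.* Write $\tau=|x|^2$ and $\eta=2^{-j}$. Recall that $\sqrt{1-y}=1-\sum_{i\ge1}a_iy^i$, with $a_i>0$ and $\sum_ia_i=1$. Put

$$\chi=\sqrt2\,\Big(1-\sum_{i\le j}a_i(\tau/2)^i\Big),\qquad e=\chi^2-(2-\tau)=2\sum_{\substack{i,l\le j\\ i+l>j}}a_ia_l(\tau/2)^{i+l}.$$

As a polynomial in $\tau$, $e$ has nonnegative coefficients whose sum is at most $\eta$. So $e$ is a sum of squares in $x$. The identity $1-\tau^i=s_0(1+\dots+\tau^{i-1})$ shows that $\eta-e\in B_{2j}$. A nonnegative quadratic is a sum of squares, so $2-s=(1+\tau-s)+s_0\in B_1$. Therefore

$$(2-\tau)s+2\eta=\chi^2s+e(2-s)+2(\eta-e)\in M_{2j+1}(s_0,s).$$

For $w=\sigma+\sigma'(2-\tau)$, the assertion follows from

$$w(s+2\eta)=\sigma(s+2\eta)+\sigma'\big[(2-\tau)s+2\eta\big]+2\eta\,\sigma's_0.\qquad∎$$

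We next construct a partition that makes the variance small in a given subspace. The construction uses a Jackson kernel, in the manner of references 10 and 26.

**LEMMA 4.** *Let $\Pi$ be an orthogonal projection of rank $d\ge1$, and let $N\ge2$ be an integer. There is a partition of order $dN$ such that $\langle\Pi,\bar\Gamma\rangle\le260/N^2$ for every state of order greater than $dN$.*

*Proof.* Put

$$D(\theta)=\left|\frac{\sin(N\theta/2)}{N\sin(\theta/2)}\right|.$$

Then $D^2$ is a polynomial of degree $N-1$ in $\cos\theta$. Let $\psi$ be the polynomial for which $\psi(\cos\theta)$ is a positive multiple of $D(\theta)^{2d}$ and $\int\psi(e\cdot y)^2dy=1$. Here $dy$ is the uniform probability measure on the unit sphere of $\mathbb R^{d+1}$, and $e$ is any unit vector. The degree of $\psi$ is at most $dN$.

Under $\psi(e\cdot y)^2dy$, the angle $\theta\in[0,\pi]$ between $e$ and $y$ has density proportional to $D^{4d}\sin^{d-1}\theta$. On $[0,\pi/N]$ we have $D\ge2/\pi$ and $\sin\theta\ge2\theta/\pi$. Everywhere we have $D\le\pi/(N\theta)$ and $\sin\theta\le\theta$. Hence

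$$\int_0^\pi D^{4d}\sin^{d-1}\theta\,d\theta\ge\Big(\frac2\pi\Big)^{5d}\frac{(\pi/N)^d}{d},\qquad \int_{3\pi/N\le\theta\le\pi}\theta^2D^{4d}\sin^{d-1}\theta\,d\theta\le\frac{3^{2-3d}(\pi/N)^{d+2}}{3d-2}.$$

Since $(\pi/2)^5<10$, the second integral is at most $4(\pi/N)^2$ times the first. Thus

$$\int|e-y|^2\psi(e\cdot y)^2dy\le(9+4)(\pi/N)^2\le130/N^2.\tag{6}$$

Identify $z=\Pi x$ with a vector of $\mathbb R^d$. For $|z|^2\le2$, define the unit vectors $z^\pm=(z,\pm\sqrt{2-|z|^2})/\sqrt2$. We can write $\psi(z^\pm\cdot y)=\alpha\pm\beta\sqrt{2-|z|^2}$, where $\alpha$ and $\beta$ are polynomials of degrees at most $dN$ and $dN-1$ in $z$. Set

$$w_y=\tfrac12\big[\psi(z^+\cdot y)^2+\psi(z^-\cdot y)^2\big]=\alpha^2+\beta^2(2-|z|^2).$$

Because $2-|z|^2=(2-|x|^2)+|x-\Pi x|^2$, we have $w_y\in W_{dN}$. Also $\int w_y\,dy=1$ for $|z|^2\le2$, and hence identically.

Let $y'$ consist of the first $d$ coordinates of $y$, and consider the polynomial

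$$J=\int w_y\,|z-\sqrt2\,y'|^2\,dy.$$

By rotational symmetry, $\int\psi(e\cdot y)^2y\,dy$ is a fixed multiple of $e$, and $\int\psi(e\cdot y)^2yy^Tdy$ is a fixed combination of $I$ and $ee^T$. It follows that $J$ is an affine function of $|z|^2$. For $|z|^2\le2$ we have $|z-\sqrt2y'|^2\le2|z^\pm-y|^2$, so $J\le260/N^2$ there by (6). Since $0\le L(|z|^2)\le1$, we obtain $L(J)\le260/N^2$.

The integrands are polynomials of bounded degree in $y$. By Carathéodory's theorem, we may replace $dy$ by finitely many positive masses $\omega_a$ at points $y_a$ without changing these integrals. The polynomials $w_a=\omega_aw_{y_a}$ form a partition, and

$$\langle\Pi,\bar\Gamma\rangle\le\sum_ap_aL_a\big(|z-\sqrt2\,y_a'|^2\big)=L(J).\qquad∎$$

It remains to measure progress in a way that does not involve $n$. For $\Gamma\succeq0$, define a convex body in $\mathbb R^\kappa$ and its size by

$$Z(\Gamma)=\big\{(\langle A_1,U\rangle,\dots,\langle A_\kappa,U\rangle):0\preceq U\preceq\Gamma\big\}+[-\delta/4,\delta/4]^\kappa,\qquad \Phi(\Gamma)=\big(\operatorname{vol}Z(\Gamma)\big)^{1/\kappa}.$$

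Always $\Phi\ge\delta/2$. The substitution $U\mapsto\Gamma-U$ shows that $Z(\Gamma)$ is symmetric about the point with coordinates $\frac12\langle A_i,\Gamma\rangle$. We shall cut the body as in the method of central sections (NEWMAN<sup>[21]</sup>). Volumes of thickened bodies also serve as potentials in the search method of LIU, PAES LEME, AND SCHNEIDER.<sup>[18]</sup>

**LEMMA 5.** *Suppose that $0<\delta\le1$ and $A_i\preceq I$ for all $i$. Put $t=2\kappa\lceil33/\sqrt\delta\,\rceil$. For every obstructed state of order greater than $t$, there is a partition of order $t$ with*

$$\sum_ap_a\Phi(\Gamma_a)\le2^{-1/\kappa}\,\Phi(\Gamma),\qquad \sum_ap_a\operatorname{tr}\Gamma_a\le(1-3\delta/4)\operatorname{tr}\Gamma.$$

*Proof.* Take $\lambda$ as in (3). Let $\Pi$ project on the span of the eigenvectors of $A_\lambda$ with positive eigenvalues. Its rank is at least one and less than $2\kappa$. Since $A_\lambda\preceq I$, we have $A_\lambda\preceq\Pi$. Lemma 4, with $N=\lceil33/\sqrt\delta\,\rceil$, gives a partition with $\langle\Pi,\bar\Gamma\rangle\le\delta/4$.

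If $0\preceq U\preceq\bar\Gamma$, then $\langle A_\lambda,U\rangle\le\langle\Pi,U\rangle\le\delta/4$. Hence $\lambda\cdot\zeta\le\delta/2$ for every $\zeta\in Z(\bar\Gamma)$. At the center of $Z(\Gamma)$, the same linear function equals $\frac12\langle A_\lambda,\Gamma\rangle\ge\delta/2$. By (5), $Z(\bar\Gamma)\subset Z(\Gamma)$. So $Z(\bar\Gamma)$ lies in the part of $Z(\Gamma)$ on one side of a hyperplane through its center, and

$$\Phi(\bar\Gamma)\le2^{-1/\kappa}\Phi(\Gamma).$$

The Minkowski combination $\sum_ap_aZ(\Gamma_a)$ is contained in $Z(\bar\Gamma)$. The Brunn–Minkowski inequality gives $\sum_ap_a\Phi(\Gamma_a)\le\Phi(\bar\Gamma)$, which proves the first assertion.

For the second, (5) gives

$$\operatorname{tr}(\Gamma-\bar\Gamma)\ge\langle\Pi,\Gamma-\bar\Gamma\rangle\ge\delta-\delta/4,$$

and $\operatorname{tr}\Gamma\le1$. ∎

We can now prove the main result.

**THEOREM 1.** *For a suitable absolute constant $c_0$ in (1), the following holds for all $n,k\ge1$ and $0<\epsilon\le1/2$. Let $s_0=1-|x|^2$, and let $s_1,\dots,s_k,h$ be polynomials of degree at most two, each bounded above by $1+|x|^2$ on $\mathbb R^n$. Suppose that*

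$$h(x)\le0\quad\text{whenever}\quad s_i(x)\ge-\epsilon\ \text{ for } i=0,\dots,k.$$

*Then $\epsilon-h\in M_r(s_0,\dots,s_k)$ for every $r\ge R(k,\epsilon)$.*

Every quadratic satisfies the upper bound after multiplication by a positive constant. No lower bound on the functions is required.

*Proof.* Put $\delta=\epsilon/4$ and $\kappa=k+2$, and let $q_1,\dots,q_\kappa$ be the list $s_0,\dots,s_k,h$. The upper bound on $q_i$ implies $A_i\preceq I$. Take $t$ from Lemma 5 and set

$$T=\big\lceil2\min\{\kappa,1/\delta\}\log(8/\delta^2)\big\rceil,\qquad j=\lceil\log_2(2/\delta)\rceil,\qquad r=Tt+2j.$$

Then $r\le R(k,\epsilon)$ if $c_0$ is large enough. Since the cones $M_r$ increase with $r$, it suffices to treat this value. Suppose that $\epsilon-h\notin M_r$. Lemma 1 supplies a state $L$ of order $r$ that is nonnegative on $M_r$ and has $L(h)\ge\epsilon$. In particular, $L(q_i)\ge0$ for all $i$.

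*The initial volume.* Apply (2) to the nonnegative quadratic $1+|x|^2-q_i$. This gives

$$\langle I-A_i,\Gamma\rangle\le L(1+|x|^2-q_i)\le2.$$

For $0\preceq U\preceq\Gamma$, it follows that

$$-2\le-\langle I-A_i,U\rangle\le\langle A_i,U\rangle\le\operatorname{tr}U\le1.$$

Hence $\Phi(\Gamma)\le4$.

*The decomposition.* Grow a tree of states with root $L$. An obstructed node of depth less than $T$ is split by Lemma 5. Every other node is a leaf. Each node has the form $q\mapsto L(wq)/L(w)$, where $w\in W_{Tt}$ is the product of the weights on its path. Call $L(w)$ its mass. The masses of the leaves sum to one, and on quadratics $L$ is the corresponding average of the leaves.

By Lemma 5, the mass-weighted sum of $\Phi$ over the nodes of depth $T$ is at most $4\cdot2^{-T/\kappa}$. The mass-weighted sum of their covariance traces is at most $e^{-3\delta T/4}$. An obstructed leaf has depth $T$, has $\Phi\ge\delta/2$, and has covariance trace at least $\delta$. The total mass of the obstructed leaves is therefore at most

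$$\min\big\{(8/\delta)\,2^{-T/\kappa},\ \delta^{-1}e^{-3\delta T/4}\big\}\le\delta.$$

*The leaves.* Let $L'$ be a leaf. Lemma 3 and the nonnegativity of $L$ on $M_r$ give $L'(s_i)\ge-\delta$ for $i=0,\dots,k$. If $L'$ is not obstructed, Lemma 2 yields a point $x$ with

$$s_i(x)\ge-2\delta\ge-\epsilon\quad(i=0,\dots,k),\qquad h(x)\ge L'(h)-\delta.$$

By hypothesis $h(x)\le0$, so $L'(h)\le\delta$. If $L'$ is obstructed, we still have $L'(h)\le L'(1+|x|^2)\le2$. Averaging over the leaves gives $L(h)\le3\delta<\epsilon$, a contradiction. ∎

It is useful to read (1) as a rate. For $r\ge2$, put

$$\epsilon_r(k)=\big(2c_0k^2\log r\,/\,r\big)^2.$$

Then $\log(1/\epsilon_r(k))\le2\log r$. Hence $r\ge R(k,\epsilon_r(k))$ whenever $\epsilon_r(k)\le1/2$.

**COROLLARY 1.1.** *Suppose that the slacks of $P$ are at most $1+|x|^2$, and that $f-f^*\le\gamma(1+|x|^2)$ with $\gamma>0$. Suppose also that, for $0<\epsilon\le1/2$, raising every $b_i$ and the squared radius of $X$ by $\epsilon$ raises the value of $P$ by at most $\beta\epsilon$. If $\epsilon_r(m)\le1/2$, then*

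$$H_r-f^*\le(\beta+\gamma)\,\epsilon_r(m)=O\big((\beta+\gamma)\,m^4\log^2r\,/\,r^2\big).$$

*Proof.* Apply Theorem 1 with $k=m$, $\epsilon=\epsilon_r(m)$, and $h=(f-f^*-\beta\epsilon)/\gamma$. ∎

## COMPARISON OF THE TWO HIERARCHIES

THE CONE $M_r$ of $P$ contains the corresponding cone of every surrogate problem. Theorem 1 thus applies to all groupings and all multipliers at once, and the order does not depend on $m$. Throughout this section, $0<\epsilon\le1/2$.

**COROLLARY 1.2.** *Suppose that the slacks of $P$ are at most $1+|x|^2$. Take any problem $S_k$, and relax its constraints and the squared radius of $X$ by $\epsilon$. Let $z$ be an upper bound for the relaxed problem, and let $f-z\le\gamma(1+|x|^2)$ with $\gamma>0$. Then $H_r\le z+\gamma\epsilon$ for $r\ge R(k,\epsilon)$.*

*Proof.* The surrogate slacks are convex combinations of the $s_i$, so they obey the same upper bound. Apply Theorem 1 to them, with $h=(f-z)/\gamma$. ∎

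For an important class of programs, the perturbation can be removed. Call $P$ *ellipsoidal* if it has the form

$$\max x^TQx:\quad x^TQ_ix\le1\ \ (i=1,\dots,m),$$

where $Q$ is any symmetric matrix, $Q_i\succeq0$, and $\sum_iQ_i\succ0$. Here $X=\mathbb R^n$, and $M_r$ is generated by the $m$ slacks alone. The class includes the maximum-cut problem.

By homogeneity, the problem $S_1$ with multiplier $\lambda$ has value at most $\gamma\ge0$ exactly when $Q\preceq\gamma\sum_i\lambda_iQ_i$. Thus $F_1$ equals the Lagrangian bound $H_1$. At the other end, $F_m=f^*$.

**THEOREM 2.** *For every ellipsoidal program, every $k\ge1$, and every $r\ge R(k,\epsilon)$,*

$$H_r\le F_k+3\epsilon F_1.$$

*Proof.* Take $\gamma>F_1$, and choose $\lambda\in\Lambda_m$ with $Q\preceq\gamma\sum_i\lambda_iQ_i$. The matrix $\frac12\sum_i(\lambda_i+1/m)Q_i$ is positive definite, so we may change coordinates to make it the identity. Then $Q\preceq2\gamma I$. Moreover, $s_0$ is a convex combination of the slacks, so adjoining it does not enlarge $M_r$.

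Since $F_k\le F_1$, there are problems $S_k$ with value $z\in[0,\gamma)$ arbitrarily close to $F_k$. The slacks of such a problem are at most one. By homogeneity, relaxing its constraints by $\epsilon$ changes its value to $(1+\epsilon)z$. Theorem 1 applies to

$$h=\frac{x^TQx-(1+\epsilon)z}{2\gamma}\le|x|^2,$$

and gives $H_r\le(1+\epsilon)z+2\gamma\epsilon\le z+3\gamma\epsilon$. Let $z\to F_k$ and $\gamma\to F_1$. ∎

NEMIROVSKI, ROOS, AND TERLAKY<sup>[20]</sup> proved that $H_1\le2\log(2m^2)f^*$ for every ellipsoidal program. Theorem 2 therefore gives the relative bound

$$H_r\le\big(1+6\epsilon\log(2m^2)\big)f^*\qquad\text{for } r\ge R(m,\epsilon),\tag{7}$$

with no dependence on the dimension or on the conditioning of the ellipsoids. Because (7) holds for every objective, it also controls the cutting planes that can be derived from surrogate problems.

**COROLLARY 2.1.** *Let $P$ be ellipsoidal and $r\ge R(k,\epsilon)$. Let $L$ be a linear functional that is nonnegative on $M_r$ and has $L(1)=1$. Then, for every problem $S_k$ with a bounded feasible region $\Omega$,*

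$$L(xx^T)\in\big(1+6\epsilon\log(2k^2)\big)\operatorname{conv}\{xx^T:x\in\Omega\}.$$

*Proof.* The surrogate problem is itself ellipsoidal, and $L$ is nonnegative on its cone. For every symmetric $Q$, (7) bounds $\langle Q,L(xx^T)\rangle$ by the support function of the compact convex set on the right. ∎

We turn to lower bounds. STENGLE<sup>[27]</sup> used polynomial inequalities to obtain an error of order at least $r^{-2}$ for the degenerate constraint $(1-x^2)^3\ge0$. An argument in the same spirit applies to strictly convex quadratic constraints with a common interior point.

**THEOREM 3.** *For $x\in\mathbb R^3$, put $u=x_1x_2$ and $v=(x_1^2-x_2^2)/2$. The ellipsoidal program*

$$\max\ 4|x|^2+x_2^2-x_1x_2:\qquad|x|^2\le1,\quad|x|^2-u\le1,\quad|x|^2-v\le1$$

*has $f^*=4$ and $H_r\ge4+(30r)^{-2}$ for every $r\ge1$.*

The three constraint gradients coincide at $(0,0,1)$, so this does not conflict with the faster rate in reference 7.

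*Proof.* At a feasible point, $s_0\ge0$ and $u,v\ge-s_0$. Hence

$$x_2^2-x_1x_2=\sqrt{u^2+v^2}-u-v\le(|u|-u)+(|v|-v)\le4s_0.$$

Thus $f\le4$, with equality at the pole $(0,0,1)$.

Suppose that $4+\eta-f\in M_r$. Then $\eta\ge0$, and on the unit sphere

$$\eta+x_1x_2-x_2^2=|p|^2+\sigma_1u+\sigma_2v,\tag{8}$$

where $p$ is a vector of polynomials of degree at most $r$ and $\sigma_1,\sigma_2$ are sums of squares.

Use $(x_1,x_2)$ as coordinates near the pole, and apply $\Delta=\partial_1^2+\partial_2^2$ to (8) there. The forms $u$ and $v$ are harmonic and vanish to second order, so the last two terms contribute nothing. We get $-2=\Delta|p|^2\ge2\,p\cdot\Delta p$. Since $|p|^2=\eta$ at the pole,

$$\sqrt\eta\,|\Delta p|\ge1.\tag{9}$$

For $0\le\varphi\le\pi/4$, let $p_\varphi(\theta)=p(\sin\theta\cos\varphi,\sin\theta\sin\varphi,\cos\theta)$. On this great circle, $u,v\ge0$ and $x_1x_2-x_2^2\le\frac14\sin^2\theta$. So (8) gives

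$$|p_\varphi(\theta)|\le\sqrt\eta+\tfrac12|\sin\theta|.$$

Let $K(\theta)=\sin(r\theta)/(r\sin\theta)$. This is an even trigonometric polynomial of degree $r-1$, with $K(0)=1$, $|K|\le1$, and $|K\sin\theta|\le1/r$. The product $Kp_\varphi$ has degree less than $2r$ and norm at most $\sqrt\eta+1/(2r)$.

Bernstein's inequality states that differentiating a trigonometric polynomial multiplies its maximum norm by at most its degree. Applied twice, it gives $|(Kp_\varphi)''(0)|\le4r^2\sqrt\eta+2r$ and $|K''(0)|\le r^2$. Consequently

$$|p_\varphi''(0)|\le5r^2\sqrt\eta+2r.$$

Now $p_\varphi''(0)$ is the second derivative of $p$ at the pole in the direction $(\cos\varphi,\sin\varphi)$. Therefore

$$(1-1/\sqrt2)\,\Delta p=p_0''(0)+p_{\pi/4}''(0)-\sqrt2\,p_{\pi/8}''(0),$$

and $|\Delta p|\le12(5r^2\sqrt\eta+2r)$. With (9), this gives $60r^2\eta+24r\sqrt\eta\ge1$, which forces $r\sqrt\eta\ge1/30$. ∎

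The dependence on $k$ is settled by a known lower bound for parity equations, due to GRIGORIEV<sup>[13]</sup> and SCHOENEBECK.<sup>[25]</sup> There is a constant $c>0$ such that, for all large $N$, some system of $\nu=\Theta(N)$ equations $x_ix_jx_l=\xi_e$, with $\xi_e=\pm1$ and $i,j,l$ distinct indices in $\{1,\dots,N\}$, has two properties.

(a) Every point of $\{\pm1\}^N$ violates at least $\nu/3$ equations.

(b) Some linear functional $L$ on the polynomials of degree at most $cN$ has $L(1)=1$, is nonnegative on squares, and vanishes on the multiples of each $x_i^2-1$ and each $x_ix_jx_l-\xi_e$.

**THEOREM 4.** *There are a constant $c'>0$ and ellipsoidal programs with arbitrarily large $m$ such that $H_r=F_1>0$ for $1\le r\le c'm$, while $f^*\le\frac56F_1$.*

*Proof.* Use the variables $x_0,\dots,x_N$ and one variable $y_e$ for each equation. Constrain the square of each variable to be at most one, so that $m=N+\nu+1$. Put

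$$\ell_e=x_i+x_j+\xi_ex_l-x_0-2y_e,\qquad f=\sum_e\big(x_i^2+x_j^2+x_l^2+x_0^2+4y_e^2-\ell_e^2\big).$$

Clearly $8\nu-f\in M_1$.

The form $f$ is even and is affine in each variable. It is therefore maximized at a vertex of the cube with $x_0=1$. At such a vertex, a violated equation has $x_i+x_j+\xi_ex_l\in\{1,-3\}$, so $|\ell_e|\ge2$. By (a), $f^*\le8\nu-4\nu/3=\frac56(8\nu)$.

Extend the functional in (b) by the affine substitution $x_0=1$, $y_e=(x_i+x_j+\xi_ex_l-1)/2$. This makes $\ell_e=0$. Modulo the relations $x_i^2=1$, and within degree four,

$$y_e^2-1=\tfrac12(x_i+x_j+\xi_ex_l)(\xi_ex_ix_jx_l-1).$$

If $2r+2\le cN$, the extended functional therefore vanishes on every term $\sigma_is_i$ of $M_r$. It is nonnegative on $M_r$ and takes the value $8\nu$ on $f$. Hence $H_r=H_1=F_1=8\nu$. ∎

Table I collects these bounds. Theorem 2 was deduced from Theorem 1 with the same $k$ and $\epsilon$, so the lower bounds apply to Theorem 1 as well.

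**TABLE I**

ORDER $r$ THAT GUARANTEES $H_r\le F_k+3\epsilon F_1$ FOR ALL ELLIPSOIDAL PROGRAMS

| Regime | Sufficient | Necessary |
|---|---|---|
| $k\ge3$ fixed, $\epsilon\to0$ | $O(\epsilon^{-1/2}\log(1/\epsilon))$ | $\Omega(\epsilon^{-1/2})$ |
| $\epsilon<1/18$ fixed, $k\to\infty$ | $O(k)$ | $\Omega(k)$ |

Theorem 2 also turns lower bounds for sums of squares into lower bounds for surrogates. In the programs of Theorem 4, for example, $F_k\ge(1-3\epsilon)F_1$ for all $k\le c(\epsilon)m$, where $c(\epsilon)>0$. No choice of groupings or multipliers avoids this.

## GENERALIZATIONS

THE NUMBER of quadratic functions, rather than the number of variables, governs certain programs of higher degree too. We treat polynomials in a few quadratics, the class studied algorithmically in reference 14. Sums of a few squared quadratic forms are maximized in reference 3. There the outer function is convex, whereas here it is arbitrary.

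**THEOREM 1′.** *Fix a polynomial $G$ in $k$ variables. There are constants $C_G$ and $r_G$, depending only on $G$, with the following property. Let $q_1,\dots,q_k$ be quadratics in any number of variables, with $|q_i|\le1$ on the unit ball. Let $f^*$ be the maximum of $f=G(q_1,\dots,q_k)$ on the ball. Then*

$$f^*+C_G\frac{\log^2r}{r^2}-f\in B_r\qquad\text{for all } r\ge r_G.$$

*Proof.* We may suppose that $d=\deg G\ge1$. All constants below depend only on $G$.

Introduce a variable $y_\alpha$ for each multi-index with $1\le|\alpha|\le d$, and let $J$ be their number. Impose $y_{e_i}=q_i(x)$ for each unit multi-index $e_i$. For $|\alpha|\ge2$, choose $i$ with $\alpha_i>0$ and impose $y_\alpha=y_{e_i}y_{\alpha-e_i}$. Write each equation as two inequalities and retain $|x|^2\le1$. As the ball of Theorem 1, use $|x|^2+|y|^2\le J+1$. The objective becomes an affine function $\ell(y)$.

The constant term of $q_i$, the norm of its linear part, and the spectral norm of its quadratic part are all at most two. The system can therefore be brought to the normalization of Theorem 1 by scalings that depend only on $G$.

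If every constraint holds within $\epsilon$, then $x$ is within $O(\epsilon)$ of a point $x'$ of the unit ball. By induction on $|\alpha|$, we have $y_\alpha=q(x')^\alpha+O(\epsilon)$, and so $\ell(y)\le f^*+O(\epsilon)$. Theorem 1 gives a certificate for $f^*+O(\epsilon)-\ell$ of order $r'=O(\epsilon^{-1/2}\log(1/\epsilon))$.

Substitute $y_\alpha=q^\alpha$ in this certificate. The terms belonging to the equations vanish, and the slack of the large ball becomes a positive multiple of $s_0+\sum_\alpha(1-q^{2\alpha})$. By the S-lemma,<sup>[23]</sup> every quadratic that is nonnegative on the unit ball lies in $B_1$. Hence $1-q_i^2=(1-q_i)(1+q_i)\in B_2$. By induction,

$$1-q^{2\alpha}=(1-q_i^2)+q_i^2\big(1-q^{2(\alpha-e_i)}\big)\in B_{2|\alpha|}.$$

Thus $f^*+O(\epsilon)-f\in B_{2dr'}$. Take $\epsilon$ to be a sufficiently large constant multiple of $\log^2r/r^2$. ∎

## SUMMARY AND CONCLUSIONS

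FOR NORMALIZED quadratic programs on a ball, the degree of the multipliers needed to close the duality gap within a given tolerance is bounded in terms of that tolerance and the number of constraints. Up to the same tolerance, the search over all groupings and multipliers in $S_k$ can be replaced by one convex program. For ellipsoidal programs at a fixed small accuracy, $k$ surrogate constraints are worth $\Theta(k)$ orders of the sum-of-squares hierarchy in the worst case. For a fixed number $m\ge3$ of ellipsoids, the worst relative error over all dimensions lies between constant multiples of $r^{-2}$ and $r^{-2}\log^2r$.

The semidefinite program still has size $m\,n^{O(r)}$, so these results measure the strength of the bounds and do not by themselves give a fast algorithm. We have not determined whether the logarithm in (1) is necessary, nor the correct order when $k$ and $1/\epsilon$ grow together.
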